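\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
\let\@oddfoot\@empty\let\@evenfoot\@empty}
\makeatother

\begin{document}
\begin{frontmatter}
\title{Tight Approximate Kernels for Colorful Sum of Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the colorful sum of radii problem, a metric space $P$ is divided into classes $P_1,\dots,P_\omega$, and one looks for $k$ balls of minimum total radius that miss at most $m_i$ points of each $P_i$. Liu, Gutin, Xu and Zhang (2025) give a $(2+\eps)$-approximation in time exponential in $k$ and $m=\sum_i m_i$. We ask which ratio survives if the instance must first be shrunk, in polynomial time, to size polynomial in $k+m$. We show that the threshold is $2$. For every $\eps>0$ there is a polynomial $(2+\eps)$-approximate kernel. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is none with ratio below $2$, and none with any constant ratio for $k$ alone or $m$ alone. The main ingredient is a coreset for arbitrary metrics: a subset of $O_\eps(k(m+1))$ points that determines the optimal sum of radii within a factor $2+\eps$ after the deletion of any $m$ points. It is computed without looking at the classes, and its dependence on $k$ and $m$ is optimal.
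\end{abstract}
\end{frontmatter}

\section{Introduction}
The sum of radii problem asks to cover a finite metric space by $k$ balls of minimum total radius. In contrast to $k$-center, every ball contributes to the cost, so a good solution may contain balls of very different sizes. Charikar and Panigrahy~\cite{CP} gave the first constant-factor approximation, and Buchem et al.~\cite{BERW} reached $3+\eps$, also with outliers. Grandoni, Gupta and Yadav recently obtained an FPT (fixed-parameter tractable) approximation scheme~\cite{GGYfpt} and then a PTAS~\cite{GGY}. Feng et al.~\cite{Feng} give a deterministic PTAS that allows outliers.

A single outlier budget may be spent entirely on one group of points. Colorful clustering, due to Bandyapadhyay et al.~\cite{BIPV}, therefore gives each of $\omega$ classes its own budget. Colorful $k$-center has constant-factor approximations for fixed $\omega$~\cite{AAKZ,JSS}. For the sum of radii, Chekuri et al.~\cite{CIQVZ} obtain ratio $O(\log\omega)$ when the number of balls is not a hard constraint. If it is, and $\omega$ is unbounded, then even deciding whether the optimum is zero is NP-hard (see~\cite{AAKZ} and Section~\ref{sec:lower}). Liu et al.~\cite{LGXZ} turn to parameterized algorithms. Their iterative covering algorithm has ratio $2+\eps$ and is exponential only in $k$ and the total budget $m$. Gadekar~\cite{Gad} gives an FPT $(3+\eps)$-approximation for a related problem with outliers and fairness constraints on the centers.

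An FPT approximation raises the question of a polynomial approximate kernel, in the sense of Lokshtanov et al.~\cite{LPRS}: \emph{can an instance be reduced efficiently to size polynomial in $k+m$, and how much accuracy must be given up?} With one class the PTAS makes this trivial. With many classes, the reduction cannot even estimate the optimum, so it has to prepare for every choice of outliers.

We know of no earlier work on this question. Coresets are used for colorful $k$-median by Agrawal et al.~\cite{AISX}, but that objective is a sum over points. Small subsets whose covers expand to covers of the whole input go back to Agarwal et al.~\cite{APV}, in low dimension and with size exponential in $k$. For the sum of radii in general metrics, the closest result is due to Friggstad, Jamshidian and Vakilian~\cite{FJV}. They obtain a ratio below $270$, without outliers, from the exact distances among $O(k\log n\log\log n)$ points and noisy distances among the rest.

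\paragraph{Our contributions}
We show that the threshold ratio for polynomial kernels is $2$. First, every metric contains a coreset of $O_\eps(k(m+1))$ points that preserves the sum of radii within $2+\eps$ for all sets of $m$ outliers at once (Theorem~\ref{thm:coreset}). Neither the factor $2$ nor the dependence on $k$ and $m$ can be improved (Remark~\ref{rmk:tight}). Second, the coreset yields a polynomial $(2+\eps)$-approximate kernel (Theorem~\ref{thm:kernel}). Third, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no ratio below $2$ is possible and neither parameter can be dropped (Theorems~\ref{thm:two} and~\ref{thm:both}). The constant hidden in $O_\eps$ is doubly exponential in $\eps^{-1}\log(2/\eps)$, and we leave open whether the ratio $2$ itself is attainable.

\section{Preliminaries}
An instance $I=(P,d,k,\boldsymbol m)$ consists of $n$ points partitioned into classes $P_1,\dots,P_\omega$, a metric $d$ with integer values, an integer $1\le k\le n$, and budgets $\boldsymbol m=(m_1,\dots,m_\omega)$ with sum $m\le n$. Several points may share a \emph{location}, that is, be at distance zero. For $c\in P$ let $B(c,r)=\{p\in P:d(c,p)\le r\}$. A solution is a set of at most $k$ balls whose union misses at most $m_i$ points of each $P_i$. Its cost is the sum of its radii, and $\OPT$ is the minimum cost.

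A \emph{cluster} is a nonempty subset of $P$. A \emph{$k$-clustering} $\cC$ is a family of at most $k$ disjoint clusters. It \emph{covers} every subset of $\bigcup\cC$, and we write $D(\cC)=\sum_{C\in\cC}\diam(C)$.

A \emph{polynomial $\alpha$-approximate kernel}~\cite{LPRS} is a pair of polynomial-time algorithms. The first maps $I$ to an instance $I'$ whose bit length is polynomial in the parameter, which is $k+m$ unless stated otherwise. The second maps $I$ and a $c$-approximate solution of $I'$ to an $\alpha c$-approximate solution of $I$. We require this for $1\le c\le2^{k+m}$. The upper limit on $c$, which is not in~\cite{LPRS}, serves only to shorten very long distances (Remark~\ref{rmk:cap}). Our lower bounds use only $c=1$.

Fix $\lambda>0$ and give each cluster the \emph{weight} $w(C)=\diam(C)+\lambda$. For $h\in[0,\infty]$, a set $T$ is \emph{$h$-sparse} if $\lambda|T\cap C|\le w(C)$ for every cluster $C$ of diameter at most $h$. Subsets of $h$-sparse sets are $h$-sparse. A ball $B(p,t)$ is \emph{heavy} for $T$ if $\lambda|T\cap B(p,t)|>t$.

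The procedure $\textsc{Sparse}(Y,h)$ starts with $T=\emptyset$ and scans $Y$. It adds $p$ to $T$ unless some ball $B(p,t)$ with $t\le h$ is heavy for the current $T$. This is a form of the greedy dual solutions used for the sum of radii in~\cite{CP,FK}.

\begin{lemma}\label{lem:sparse}
The set $T=\textsc{Sparse}(Y,h)$ is $h$-sparse. Every $p\in Y$ has a radius $t_p\le h$, equal to its distance from a point of $T$, such that $B(p,t_p)$ is heavy for $T$.
\end{lemma}
\begin{pf}
Let $\diam(C)\le h$ and let $p$ be the last point of $T\cap C$ to be added. At that moment $B(p,\diam(C))$ contained the other points of $T\cap C$ and was not heavy. Hence $\lambda(|T\cap C|-1)\le\diam(C)$. For $p\in T$ take $t_p=0$. A rejected point has a heavy ball, which stays heavy as $T$ grows. Shrink it to the farthest point of $T$ that it contains.
\qed
\end{pf}

Suppose that each $p\in Y$ comes with a ball $B(p,t_p)$ that is heavy for a set $T$. The procedure $\textsc{Split}(Y,T)$ is the usual Vitali selection. It scans $Y$ by non-increasing $t_p$ and selects $p$ if its ball is disjoint from the balls of all points selected so far. Otherwise it attaches $p$ to a selected point whose ball meets that of $p$. A selected point $q$ and the points attached to it form a \emph{piece} $A$, with center $q_A=q$, radius $t_A=t_q$ and \emph{certificate} $T$. The pieces partition $Y$. By the scanning order, and since the selected balls are disjoint and heavy,
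\begin{equation}\label{eq:split}
A\subseteq B(q_A,2t_A)\qquad\text{and}\qquad\sum_A t_A\le\lambda|T|.
\end{equation}

\section{$(2+\eps)$-approximate coreset with size linear in $k$ and in $m$}
In this section the classes play no role. Let $0<\eps\le1$. We write $f(\eps)$ for quantities bounded by $2^{2^{O(\eps^{-1}\log(2/\eps))}}$. All algorithms are deterministic and run in time $f(\eps)$ times a fixed polynomial in the input length. The main result is the following.

\begin{theorem}\label{thm:coreset}
Given $(P,d)$, $k$ and $m$, one can compute $S\subseteq P$ with $|S|\le f(\eps)k(m+1)$ and the following property. Given any $M\subseteq P$ with $|M|\le m$ and any $k$-clustering $\cC$ that covers $S\setminus M$, one can compute at most $k$ balls of total radius at most $(1+\eps)D(\cC)$ that cover $P\setminus M$.
\end{theorem}

A ball of radius $r$ has diameter at most $2r$. Hence the best $k$-clustering of $S\setminus M$ gives a $(2+2\eps)$-approximate cover of $P\setminus M$. We derive Theorem~\ref{thm:coreset} from a statement without outliers.

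\begin{theorem}\label{thm:core}
Given $X\subseteq P$ and $k$, one can compute $S\subseteq X$ with $|S|\le f(\eps)k$ and the following property. Given any $k$-clustering $\cC$ in $P$ that covers $S$, one can compute at most $k$ balls of total radius at most $(1+\eps)D(\cC)$ that cover $X\cup\bigcup\cC$.
\end{theorem}

\begin{pf}[of Theorem~\ref{thm:coreset}]
We use the peeling method of Agarwal, Har-Peled and Yu~\cite{AHY}. For $j=1,\dots,m+1$, apply Theorem~\ref{thm:core} to $X_j=P\setminus(S_1\cup\dots\cup S_{j-1})$ to get $S_j$. Let $S$ be the union of these disjoint sets. Some $S_j$ avoids $M$ and is therefore covered by $\cC$. The resulting balls cover $X_j$ and $S\setminus M$, and hence $P\setminus M$.
\qed
\end{pf}

It remains to prove Theorem~\ref{thm:core}. Section~\ref{sub:bridge} handles a bounded number of clusters of similar size. Section~\ref{sub:main} applies this locally at many scales, and Section~\ref{sub:analysis} turns a clustering of $S$ into a cover of $X$. We use the constants
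\begin{gather*}
a=\lceil120/\eps\rceil,\qquad\Lambda=a^a,\qquad\Delta=31\Lambda,\qquad u=4a\Lambda^2,\\
z=\Delta(2\Delta u^2+1),\qquad b=\Delta z,\qquad G=496a\Lambda^4,
\end{gather*}
and we put $N=(2a+1)k$.

\subsection{From clusters to balls by iterative covering}\label{sub:bridge}
If $X$ has at most $N$ locations, let $S$ contain one point from each. It then suffices to replace each cluster $C$ by a ball of radius $\diam(C)$ centered in $C$. From now on $X$ has more than $N$ locations. We first choose $\lambda$ so that an error of $\lambda$ per cluster is negligible.

\begin{lemma}\label{lem:lambda}
One can compute $\lambda>0$ and $F'\subseteq X$ with $|F'|=N$ such that $F=\textsc{Sparse}(X,\infty)$ has at most $N$ points, and every $k$-clustering $\cC$ covering $F'$ satisfies $k\lambda\le D(\cC)/a$.
\end{lemma}
\begin{pf}
For $\lambda=2\diam(X)$ the procedure returns one point. For $\lambda\le1/n$ all heavy balls have radius less than $1$, so it returns a point from every location. Repeated halving thus finds a value $\lambda$ for which it returns at most $N$ points, while for $\lambda/2$ it returns more. Let $F'$ consist of $N$ of the latter points. Sparsity with respect to $\lambda/2$ gives $N\lambda/2\le D(\cC)+k\lambda/2$, which is the claim.
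\qed
\end{pf}

For a \emph{shift} $\sigma\in\{0,\dots,a-1\}$ let $\ell_i=\lambda a^{-\sigma}\Lambda^i$, so that $\ell_0\le\lambda\le\ell_1$. The \emph{level} of a number $t\ge0$ is the least $i\ge0$ with $t\le\ell_i$. The level of a piece is that of its radius.

Iterative covering~\cite{LGXZ} picks an uncovered point, guesses the size of its cluster, and removes a ball around the point. Algorithm~\ref{alg:probe} records every point picked under any sequence of guesses at a level $i\ge1$. Its output has at most $1+\Lambda+\dots+\Lambda^j\le\Lambda^{j+1}$ points.

\begin{algorithm}[htbp]
\small
\caption{$\textsc{Probe}_i(Y,j)$}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{if} $Y=\emptyset$ \textbf{then return} $\emptyset$
\State $p\gets$ the first point of $Y$ in the input order
\State \textbf{if} $j=0$ \textbf{then return} $\{p\}$
\State \Return $\{p\}\cup\bigcup_{h=1}^{\Lambda}\textsc{Probe}_i\bigl(Y\setminus B(p,h\ell_{i-1}),\,j-1\bigr)$
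\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
Suppose that $\textsc{Probe}_i(Y,b)$ is covered by at most $b$ clusters, each of diameter at most $\ell_i$. Then one can choose a point $p_C$ in each of these clusters $C$ so that the balls $B(p_C,\diam(C)+\ell_{i-1})$ cover $Y$.
\end{lemma}
\begin{pf}
Follow one branch of the recursion. The current point $p$ lies in one of the clusters, say $C$. Set $p_C=p$ and continue with the least $h\ge1$ such that $h\ell_{i-1}\ge\diam(C)$. Then $h\le\Lambda$, and the removed ball has radius at most $\diam(C)+\ell_{i-1}$. It contains $C$, so $C$ is not met again. If a point remained after $b$ steps, the first such point would lie in a further cluster, which is impossible. For clusters that are never met, choose $p_C$ arbitrarily.
\qed
\end{pf}

\subsection{Main algorithm}\label{sub:main}
Probing for all $k$ clusters at once would record exponentially many points. We therefore probe only small regions, in which at most $b$ clusters of the current level can matter. Much smaller clusters may spoil a probe by containing one of its points, so we take enough disjoint probes for one to survive. Points that lie near the probes are passed down to lower levels. Each such pass multiplies the size by a constant, and we will show that $G$ passes suffice.

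Shifted radius thresholds, a packing bound for net points, and the division of an auxiliary graph into bounded groups also appear in the PTAS of~\cite{GGY}. Its dynamic program may use any input point as a center. The additional task here is to certify every cover with one fixed set of $O_\eps(k)$ points.

Given the pieces of a level $i\ge1$, choose among them a maximal family of \emph{leaders} whose centers are pairwise more than $4\ell_i$ apart. Assign every other piece of level $i$ to a leader whose center is within $4\ell_i$ of its own. A leader $A$ and the pieces assigned to it form a \emph{cell} $Q$ of level $i$. We put
\[
q_Q=q_A,\qquad H_Q=B(q_A,t_A),\qquad\ell(Q)=\ell_i .
\]
The points of $Q$ are the points of its pieces. By~\eqref{eq:split}, they lie in $B(q_Q,6\ell_i)$.

Two cells of level $i$ are \emph{adjacent} if their centers are within $13\ell_i$. In particular, two such cells are adjacent if one cluster of diameter at most $\ell_i$ meets both. A \emph{region} is a nonempty connected set $R$ of at most $z$ cells, each of which has at most $\Delta$ neighbors among all cells of its level. Let $Z_R$ be the set of points of these cells. Algorithm~\ref{alg:main} treats all regions, so pieces created in different regions may overlap.

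\begin{algorithm}[htbp]
\small
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\lambda,F,F'$ by Lemma~\ref{lem:lambda}, and set $S\gets F\cup F'$
\For{$\sigma=0,\dots,a-1$}
 \State Start afresh with the pieces $\textsc{Split}(X,F)$, of generation $0$
 \For{$i$ from the highest level of a piece down to $1$}
  \State Group the pieces of level $i$ into cells
  \For{every region $R$ of level $i$}
   \State $T_R\gets\textsc{Sparse}(Z_R,\ell_{i-1})$, \ $U_R\gets\emptyset$
   \For{$j=1,\dots,\lfloor31z\ell_i/\lambda\rfloor+1$}
    \State $U_{R,j}\gets\textsc{Probe}_i(T_R\setminus U_R,b)$, \ $U_R\gets U_R\cup U_{R,j}$
   \EndFor
   \State $S\gets S\cup U_R$
   \State $Z'_R\gets\{p\in Z_R:T_R\cap B(p,\ell_{i-1})\subseteq U_R\}$
   \For{every piece $A$ in $R$ of generation $g<G$}
    \State Create the \emph{children} $\textsc{Split}(A\cap Z'_R,U_R)$, of generation $g+1$\label{line:child}
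   \EndFor
  \EndFor
 \EndFor
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:child} uses the radii $t_p\le\ell_{i-1}$ that Lemma~\ref{lem:sparse} provides for $T_R$. For $p\in Z'_R$ the ball $B(p,t_p)$ is also heavy for $U_R$, so the call is valid. The children have level at most $i-1$. Consequently, \emph{the certificate of every piece of level $j$ is an $\ell_j$-sparse subset of $S$}.

\begin{lemma}\label{lem:size}
Algorithm~\ref{alg:main} returns at most $f(\eps)k$ points, within the stated running time.
\end{lemma}
\begin{pf}
Fix a shift. A region containing a given cell is the vertex set of a walk of length less than $2z$ from that cell, through cells of degree at most $\Delta$. So each cell lies in at most $\Delta^{2z}$ regions. Let $A$ be a piece of level $i\ge1$. Since $\lambda\le\ell_i<\Lambda t_A$, each region $R$ containing $A$ satisfies
\[
\lambda|U_R|\le32z\ell_i\Lambda^{b+1}\le32z\Lambda^{b+2}t_A .
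\]
Put $\kappa=32z\Lambda^{b+2}\Delta^{2z}$. The regions containing $A$ add at most $\kappa t_A/\lambda$ points to $S$. By~\eqref{eq:split}, the radii of all children of $A$ sum to at most $\kappa t_A$. The radii in generation $0$ sum to at most $\lambda N$, so those in generation $g$ sum to at most $\kappa^g\lambda N$. Over all shifts,
\[
|S|\le2N+aN\sum_{g=0}^{G}\kappa^{g+1}\le2^{\Lambda^{O(1)}}k .
\]
For the running time, note that for each shift a point lies in at most $\Delta^{2zg}$ pieces of generation $g$. All radii are at most $\lambda N$, so there are $O(\log N)$ levels and at most $32z\Lambda N$ probes per region.
\qed
\end{pf}

\subsection{Analysis}\label{sub:analysis}
Let $\cC$ be a $k$-clustering that covers $S$, and let $D=D(\cC)$. By Lemma~\ref{lem:lambda}, $k\lambda\le D/a$, so the total weight of $\cC$ is at most $(1+1/a)D$. We simplify $\cC$ in two steps, of a kind also used in~\cite{GGY,Feng}. The value of $D$ stays fixed.

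\emph{Merging.} While the clusters contained in some ball $B(x,r)$ have total weight more than $2r+\lambda$, replace them by their union. There are at least two such clusters, and their union has weight at most $2r+\lambda$. So both the number of clusters and their total weight decrease. From now on ``cluster'' means a member of the resulting clustering, which satisfies
\begin{equation}\label{eq:growth}
\sum_{C\subseteq B(x,r)}w(C)\le2r+\lambda\qquad\text{for all }x\in P,\ r\ge0 .
\end{equation}

\emph{Freezing.} Scan the pairs $(x,t)$, where $x\in P$ and $t>0$ is the distance from $x$ to some point, by non-increasing $t$. Suppose that the clusters meeting $B(x,t)$ are all unfrozen, all have diameter at most $t/\Lambda$, and have total weight at least $t$. Then we freeze them and call their union $O$ an \emph{object}, of \emph{size} $s(O)=(1+1/\Lambda)t$ and with center $c_O=x$. Every cluster $C$ that is never frozen is an object by itself, of size $\diam(C)$. Its center will be a point of $C$, to be chosen later.

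There are at most $k$ objects, and $O\subseteq B(c_O,s(O))$ for every choice of the remaining centers. A cluster in $O$ has diameter at most $s(O)$, and at most $s(O)/\Lambda$ if it is frozen. The size of an object is at most $1+1/\Lambda$ times the total weight of its clusters. Therefore
\begin{equation}\label{eq:sizes}
\sum_O s(O)\le(1+1/a)^2D\le(1+3/a)D\le2D .
\end{equation}

\begin{lemma}\label{lem:freeze}
If $(x,t)$ is a scanned pair and the clusters meeting $B(x,t)$ have total weight at least $t$, then $B(x,t)$ meets an object of size greater than $t/\Lambda$.
\end{lemma}
\begin{pf}
This is clear if one of these clusters has diameter greater than $t/\Lambda$. Otherwise, one of them is frozen no later than the step $(x,t)$, in an object of size greater than $t$.
\qed
\end{pf}

For an object $O$ whose size has level $i$, let $e(O)=\ell_{\max\{i-1,0\}}$.

\begin{lemma}\label{lem:shift}
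For some shift, $\sum_O e(O)\le5D/a$.
\end{lemma}
\begin{pf}
At level $0$ we have $e(O)\le\lambda$. Otherwise $e(O)=\lambda a^j<s(O)$ for an integer $j\equiv-\sigma\pmod a$. The interval $(s(O)/a,s(O))$ contains at most one number of the form $\lambda a^j$, so it contains $e(O)$ for at most one such shift. The average of $e(O)$ over all shifts is thus at most $\lambda+2s(O)/a$. Now use $k\lambda\le D/a$ and~\eqref{eq:sizes}.
\qed
\end{pf}

Fix such a shift, together with its pieces and cells. Give each object the ball
\[
B_O=B\bigl(c_O,\ s(O)+20e(O)\bigr),
\]
which contains all points within $20e(O)$ of $O$. Call a cell $Q$ \emph{live} if no object of size greater than $\ell(Q)$ meets $B(q_Q,14\ell(Q))$.

\begin{lemma}\label{lem:easy}
For every choice of the remaining centers, the balls $B_O$ cover all pieces of level $0$ and all cells that are not live.
\end{lemma}
\begin{pf}
The heavy ball of a piece of level $0$ contains a point of $S$, and that point lies in an object $O$. The whole piece is within $3\ell_0\le3e(O)$ of it. If a cell of level $i$ is not live, all its points are within $20\ell_i$ of an object $O$ with $s(O)>\ell_i$, and then $e(O)\ge\ell_i$.
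\qed
\end{pf}

The next two lemmas show that there are few live cells, both locally and in total.

\begin{lemma}\label{lem:live}
Let $Q$ be a live cell of level $i$.
\begin{enumerate}
\item The clusters meeting $B(q_Q,14\ell_i)$ have diameter at most $\ell_i$ and total weight at most $31\ell_i$. Those of diameter greater than $\ell_{i-1}$ are not frozen.
\item The cell $Q$ has at most $\Delta$ neighbors. For every integer $h\ge1$, at most $\Delta h$ live cells of level $i$ have their center in $B(q_Q,13h\ell_i)$.
\item The ball $H_Q$ meets an object $O_Q$ with $\ell_i/\Lambda^2<s(O_Q)\le\ell_i$.
\end{enumerate}
\end{lemma}
\begin{pf}
The clusters in part 1 belong to objects of size at most $\ell_i$. So their diameter is at most $\ell_i$, and at most $\ell_{i-1}$ if they are frozen. They lie in $B(q_Q,15\ell_i)$, and~\eqref{eq:growth} bounds their total weight by $30\ell_i+\lambda\le31\ell_i$.

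Let $Q'$ be a cell of level $i$ that is live or adjacent to $Q$. By part 1, applied to $Q'$ or to $Q$, the clusters meeting $H_{Q'}$ have diameter at most $\ell_i$. Let $t$ and $T$ be the radius and the certificate of the leader of $Q'$. Since $T$ is an $\ell_i$-sparse subset of $S$,
\begin{equation}\label{eq:private}
\sum_{C:\,C\cap H_{Q'}\ne\emptyset}w(C)\ \ge\ \lambda|T\cap H_{Q'}|\ >\ t\ >\ \ell_i/\Lambda .
\end{equation}
No cluster occurs in this sum for two such cells, because their centers are more than $4\ell_i$ apart. If $d(q_Q,q_{Q'})\le13h\ell_i$, the clusters in the sum lie in $B(q_Q,(13h+2)\ell_i)$. By~\eqref{eq:growth}, the clusters in this ball have total weight at most $(26h+5)\ell_i\le31h\ell_i$. Hence there are at most $31\Lambda h$ such cells $Q'$, which gives both claims of part 2.

Part 3 follows from~\eqref{eq:private} with $Q'=Q$, Lemma~\ref{lem:freeze}, and the definition of a live cell.
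\qed
\end{pf}

For each live cell $Q$ fix an object $O_Q$ as in part 3, and call it the \emph{anchor} of $Q$. Call a live cell \emph{deep} if at least $G$ live cells of higher levels each share a point with it.

\begin{lemma}\label{lem:deep}
We have $\sum_{Q\text{ live}}\ell(Q)\le4\Lambda^2D$ and $\sum_{Q\text{ deep}}\ell(Q)\le D/a$.
\end{lemma}
\begin{pf}
The anchor of a cell of level $i$ has diameter at most $2\ell_i$ and comes within $\ell_i$ of the cell's center. So it is not the anchor of another cell of that level. An object $O$ is an anchor at level $i$ only if $s(O)\le\ell_i<\Lambda^2s(O)$, which holds for at most two levels. Thus every set $\mathcal Q$ of live cells satisfies
\begin{equation}\label{eq:anchor}
\sum_{Q\in\mathcal Q}\ell(Q)\le2\Lambda^2\sum_{O\in\{O_Q:\,Q\in\mathcal Q\}}s(O).
\end{equation}
Together with~\eqref{eq:sizes}, this proves the first bound.

Fix a live cell $Q'$, and let $\mathcal Q$ consist of the live cells of lower levels that share a point with it. The anchor of $Q\in\mathcal Q$ lies in $B(q_Q,3\ell(Q))$, and $d(q_Q,q_{Q'})\le6\ell(Q)+6\ell(Q')$. So all these anchors lie in $B(q_{Q'},15\ell(Q'))$. By~\eqref{eq:growth} their clusters have total weight at most $31\ell(Q')$, so their sizes sum to at most $62\ell(Q')$. By~\eqref{eq:anchor}, $\sum_{Q\in\mathcal Q}\ell(Q)\le124\Lambda^2\ell(Q')$. Summing over $Q'$ counts each deep cell at least $G$ times, and therefore
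\[
G\sum_{Q\text{ deep}}\ell(Q)\le124\Lambda^2\cdot4\Lambda^2D=GD/a .
\]
\qed
\end{pf}

Each cluster can receive only one center, so the regions that we use must not compete for clusters. We separate them by ball growing~\cite{Awe}.

\begin{lemma}\label{lem:cut}
One can mark some live cells as \emph{cut} and partition the other live cells into regions, so that no two of these regions contain adjacent cells and $\sum_{Q\text{ cut}}\ell(Q)\le D/a$.
\end{lemma}
\begin{pf}
Fix a level and consider the adjacency graph on its live cells that have not yet been removed. Pick a vertex and let $n_h$ count the vertices within $h$ steps of it. Put $H=2\Delta u^2+1$. By Lemma~\ref{lem:live}, $n_H\le\Delta H=z$. There is $h<H$ with $n_{h+1}\le(1+1/u)n_h$, since otherwise
\[
n_H>(1+1/u)^H\ge\binom H2u^{-2}=\Delta H .
\]
The vertices within $h$ steps form a region, because live cells have at most $\Delta$ neighbors. Choose this region, cut the vertices at distance $h+1$, remove both sets and repeat. At most a $1/u$ fraction of the live cells of each level is cut. By Lemma~\ref{lem:deep}, the cut cells contribute at most $4\Lambda^2D/u=D/a$.
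\qed
\end{pf}

\begin{lemma}\label{lem:centers}
The centers of the unfrozen clusters can be chosen so that the balls $B_O$ cover $Z_R\setminus Z'_R$ for every region $R$ chosen in Lemma~\ref{lem:cut}.
\end{lemma}
\begin{pf}
Let $R$ have level $i$. By Lemma~\ref{lem:live}, the clusters meeting $Z_R$ have diameter at most $\ell_i$ and total weight at most $31z\ell_i$. Call such a cluster \emph{small} if its diameter is at most $\ell_{i-1}$, and \emph{large} otherwise. There are at most $31z\Lambda=b$ large clusters. None of them is frozen, so each is an object $C$ with $e(C)=\ell_{i-1}$.

Since $T_R$ is $\ell_{i-1}$-sparse, the small clusters contain at most $31z\ell_i/\lambda$ of its points. The number of the pairwise disjoint probes $U_{R,j}$ is greater than this. So some $U_{R,j}$, possibly empty, avoids the small clusters. As a subset of $S$, it is then covered by the large ones. The set on which this probe was run contains $T_R\setminus U_R$. Lemma~\ref{lem:probe} therefore gives points $p_C$ in the large clusters such that the balls $B(p_C,\diam(C)+\ell_{i-1})$ cover $T_R\setminus U_R$. Set $c_C=p_C$. Every point of $Z_R\setminus Z'_R$ is within $\ell_{i-1}$ of $T_R\setminus U_R$, and hence lies in one of the balls $B_C$.

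No cluster is large for two chosen regions. Indeed, its diameter determines the level, and at that level it cannot meet two non-adjacent cells. Clusters that are large for no chosen region and are not frozen get an arbitrary center among their points.
\qed
\end{pf}

\begin{pf}[of Theorem~\ref{thm:core}]
Choose the centers by Lemma~\ref{lem:centers}. For each cut or deep cell $Q$, increase the radius of the ball of its anchor by $7\ell(Q)$. The enlarged ball covers $Q$, since the anchor meets $H_Q$. We now have at most $k$ balls, and they cover $\bigcup\cC$. By~\eqref{eq:sizes} and Lemmas~\ref{lem:shift}, \ref{lem:deep} and~\ref{lem:cut}, their total radius is at most
\[
\Bigl(1+\frac3a+\frac{100}a+\frac{14}a\Bigr)D\le(1+\eps)D .
\]

Suppose that $p\in X$ is not covered, and let $A$ be any piece containing $p$. By Lemma~\ref{lem:easy}, $A$ has positive level and its cell is live. That cell is not cut, so it belongs to a chosen region $R$, and $p\in Z'_R$ by Lemma~\ref{lem:centers}. Unless $A$ has generation $G$, a child of $A$ therefore contains $p$. Starting in generation $0$, we obtain pieces $A_0,\dots,A_G$ that contain $p$, have strictly decreasing levels, and belong to live cells. The cell of $A_G$ is then deep, so $p$ is covered, a contradiction.

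All steps of this subsection are constructive and take time polynomial in the input length and the number of pieces and probes. Lemma~\ref{lem:size} completes the proof.
\qed
\end{pf}

\begin{rmk}[Optimality]\label{rmk:tight}
Take $k+1$ locations with $m+1$ points each. If $S$ omits a point, let $M$ consist of the other points at its location. Then $S\setminus M$ has a $k$-clustering with $D(\cC)=0$, while every cover of $P\setminus M$ by $k$ balls has positive cost. So Theorem~\ref{thm:coreset} needs $(k+1)(m+1)$ points, even with any finite factor in place of $1+\eps$.

Next let $k=1$ and $m\ge2$. Take a set $V$ of $2m$ points at mutual distance $2$ and any family $\mathcal A$ of $m$-subsets of $V$. For each $A\in\mathcal A$ add a point at distance $2$ from the points of $A$ and at distance $1$ from all other points. For an $m$-subset $M$ of $V$, covering $P\setminus M$ costs $1$ if $M\in\mathcal A$ and $2$ otherwise. Any summary that determines all these costs within a factor below $2$ determines $\mathcal A$, and so needs $\Omega\bigl(\binom{2m}{m}\bigr)$ bits in the worst case.
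\end{rmk}

\section{$(2+\eps)$-approximate kernel with size polynomial in $k$ and $m$}
We now return to the classes and prove the following.

\begin{theorem}\label{thm:kernel}
Colorful sum of radii has a $(2+\eps)$-approximate kernel of $f(\eps)(k+m)^{O(1)}$ bits, where the exponent does not depend on $\eps$.
\end{theorem}

Let $S$ be given by Theorem~\ref{thm:coreset}. Call a $k$-clustering inside $S$ \emph{feasible} if it misses at most $m_i$ points of $S\cap P_i$ for each $i$. Let $D^*$ be the minimum of $D(\cC)$ over feasible clusterings.

\begin{corollary}\label{cor:diam}
We have $D^*\le2\,\OPT$. From a feasible clustering $\cC$ one can compute a solution of $I$ of cost at most $(1+\eps)D(\cC)$.
\end{corollary}
\begin{pf}
For the first claim, intersect the optimal balls with $S$ and make them disjoint. For the second, apply Theorem~\ref{thm:coreset} with $M=S\setminus\bigcup\cC$.
\qed
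\end{pf}

It remains to express this sum of diameters problem as a colorful sum of radii instance with short numbers. We use the theorem of Frank and Tardos~\cite{FT}: given $\gamma\in\mathbb Q^\nu$ and a positive integer $L$, one can compute in polynomial time $\bar\gamma\in\mathbb Z^\nu$ with $\|\bar\gamma\|_\infty\le2^{4\nu^3}L^{\nu(\nu+2)}$ such that $\gamma\cdot\xi$ and $\bar\gamma\cdot\xi$ have the same sign for all $\xi\in\mathbb Z^\nu$ with $\|\xi\|_1<L$.

\begin{pf}[of Theorem~\ref{thm:kernel}]
For $p\in S$, $j\in[k]$ and each positive distance $\delta$ occurring in $S$, introduce Boolean variables $v_p$, $x_{p,j}$ and $y_{j,\delta}$. Setting $y_{j,\delta}$ to true costs $\delta$, and all other choices are free. Impose the clauses
\[
\neg v_p\vee\bigvee_{j\in[k]}x_{p,j}
\qquad\text{and}\qquad
\neg x_{p,j}\vee\neg x_{p',j}\vee\bigvee_{\delta\ge d(p,p')}y_{j,\delta},
\]
the first for all $p$, and the second for all $j$ and all $p,p'$ with $d(p,p')>0$. For each $i$, also require that at most $m_i$ of the variables $v_p$ with $p\in S\cap P_i$ are false. A feasible clustering $\cC$ gives a satisfying assignment of cost $D(\cC)$. Conversely, given a satisfying assignment, make the sets $\{p:x_{p,j}\text{ is true}\}$ disjoint and drop the empty ones. This gives a feasible clustering of no greater cost. So the minimum cost is $D^*$.

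Let $\nu=O(k|S|^2)$ be the number of variables and $\gamma$ their cost vector. Put $q=\lceil1/\eps\rceil$ and compute $\bar\gamma$ with $L=\nu q2^{k+m+1}+1$. Taking unit vectors for $\xi$ shows that $\bar\gamma\ge0$. Let $E=1+2^{k+m}\|\bar\gamma\|_1$.

The instance $I'$ lies on a line and allows $\nu$ balls. Each of the $2\nu$ literals has a \emph{site}, and consecutive sites are $2E$ apart. Each constraint above bounds the number of false literals in some list. We represent it by a class with one point at the site of each listed literal, and with that bound as its budget. Each variable $x$ gets two more classes, each with two points and budget $1$. The first has points at the sites of $x$ and $\neg x$. The second has one point at the site of $\neg x$ and one at distance $\bar\gamma_x$ to the right of the site of $x$. The bit length of $I'$ is polynomial in $|S|$, $k$, $m$ and $q$.

A satisfying assignment $\chi\in\{0,1\}^\nu$ gives a solution of cost $\bar\gamma\cdot\chi$, with balls at the sites of its true literals. Conversely, consider a solution of cost less than $E$. Each ball contains only points at or next to a single site. The first class of each variable forces a ball at one of its two sites, so each variable has exactly one ball. Declare the corresponding literal true. If it is the positive literal $x$, the ball contains a point of both classes of $x$ and is centered at the location of one of them, so its radius is at least $\bar\gamma_x$. Points at the sites of false literals are uncovered. We thus get a satisfying assignment $\chi$ with $\bar\gamma\cdot\chi$ at most the cost of the solution.

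Let $\chi^*$ be a satisfying assignment with $\gamma\cdot\chi^*=D^*$. For $c\le2^{k+m}$, a $c$-approximate solution of $I'$ costs at most $c\,\bar\gamma\cdot\chi^*<E$, and so yields $\chi$ with $\bar\gamma\cdot\chi\le c\,\bar\gamma\cdot\chi^*$. The vector $\xi=q\chi-\lceil cq\rceil\chi^*$ has $\bar\gamma\cdot\xi\le0$ and $\|\xi\|_1<L$. Hence $\gamma\cdot\xi\le0$, which gives $\gamma\cdot\chi\le(1+\eps)cD^*$. By Corollary~\ref{cor:diam} we obtain a solution of $I$ of cost at most $2(1+\eps)^2c\,\OPT$. Rescaling $\eps$ finishes the proof.
\qed
\end{pf}

\begin{rmk}[Unrestricted $c$]\label{rmk:cap}
If numbers about as long as the input distances are acceptable, keep $\bar\gamma=\gamma$ and put $E=1+\diam(P)\|\gamma\|_1$. The guarantee then holds for all $c\ge1$. Indeed, a $c$-approximate solution of cost at least $E$ can exist only if $\OPT\ge1$ and $c>\diam(P)$, and then one ball covering $P$ is good enough.
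\end{rmk}

\section{No polynomial kernel with ratio below $2$ or with one parameter}\label{sec:lower}
A kernel may inspect the classes, so Remark~\ref{rmk:tight} does not limit it. We use oracle communication protocols instead. In such a protocol, a polynomial-time player holds the input and talks to a computationally unbounded player. The cost is the number of bits sent by the first player. Dell and van Melkebeek~\cite{DvM} prove the following. Let $t(q)\ge1$ be polynomially bounded. If a protocol of cost $O(t(q)\log t(q))$ decides whether at least one of $t(q)$ strings of length at most $q$ belongs to a language, then that language is in $\mathrm{coNP/poly}$.

\begin{lemma}\label{lem:or}
Suppose that any $t$ instances of an NP-hard problem, each of length at most $q$, can be combined in polynomial time into an instance $I$ whose parameter is $(q+\log t)^{O(1)}$. Suppose also that any $\alpha$-approximate solution of $I$ reveals, in polynomial time, whether one of them is a yes-instance. Then a polynomial $\alpha$-approximate kernel for this parameter implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
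\end{lemma}
\begin{pf}
The first player sends the reduced instance, receives an optimal solution of it, and lifts this solution to $I$. The cost is $(q+\log t)^{O(1)}$, which is $O(t)$ when $t$ is a sufficiently large power of $q$.
\qed
\end{pf}

In our first construction one ball selects an instance, as in a cross-composition~\cite{BJK}.

\begin{theorem}\label{thm:two}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, colorful sum of radii parameterized by $k+m$ has no polynomial $\alpha$-approximate kernel for any $\alpha<2$, even if all distances are in $\{0,1,2\}$.
\end{theorem}
\begin{pf}
Take $t$ instances of \textsc{Vertex Cover}. After adding disjoint edges and isolated vertices, each asks whether a graph $G_\tau$ on the vertex set $[3q]$ has a vertex cover of size at most $q$. Set $k=q+1$. Create \emph{hubs} $h_1,\dots,h_t$ and $k+1$ \emph{guards}, which together form a class with budget $0$. For every pair $e=\{x,y\}\subseteq[3q]$, create a class $\{p_e,p_{x,e},p_{y,e}\}$ with budget $2$. Thus $k+m=O(q^2)$.

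For each vertex $x$, all points $p_{x,e}$ share one location. The hub $h_\tau$ is at distance $1$ from the other hubs, from the guards, and from every $p_e$ with $e\notin E(G_\tau)$. All other distances are $2$. Distinct locations are at distance $1$ or $2$, so the triangle inequality holds.

If $G_\tau$ has a vertex cover of size at most $q$, take $B(h_\tau,1)$ and a ball of radius zero at the location of each vertex in the cover. This solution has cost $1$.

Conversely, consider a solution of cost less than $2$. Some ball contains two guards. It must be centered at a hub $h_\tau$ and have radius in $[1,2)$. Each of the at most $q$ other balls has radius less than $1$ and contains one location. For every edge $e$ of $G_\tau$, the class of $e$ avoids the first ball. So another ball contains $p_e$ or the location of an endpoint of $e$. Replacing each chosen $p_e$ by an endpoint of $e$ gives a vertex cover of $G_\tau$ of size at most $q$.

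Hence an $\alpha$-approximate solution costs less than $2$ exactly when some $G_\tau$ is a yes-instance, and Lemma~\ref{lem:or} applies.
\qed
\end{pf}

The second construction uses the identifier technique of Dom, Lokshtanov and Saurabh~\cite{DLS}.

\begin{theorem}\label{thm:both}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, colorful sum of radii has no polynomial $\alpha$-approximate kernel for any constant $\alpha$, whether the parameter is $k+\omega$ or $m+\omega$.
\end{theorem}
\begin{pf}
Take $t\ge2$ instances of \textsc{3-Dimensional Matching}, padded so that they have the same three ground sets of size $q\ge2$. Let $\beta=\lceil\log_2t\rceil$, and give the instances distinct identifiers $J_1,\dots,J_t\subseteq[2\beta]$ of size $\beta$. Form a universe from the $3q$ ground elements and $q$ \emph{blocks}, each a copy of $[2\beta]$. For each triple of instance $\tau$, with first coordinate $x\in[q]$, create a set. It consists of the three elements of the triple, $J_\tau$ in block $x$, and the complement of $J_\tau$ in block $x+1$, taken cyclically.

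Each set contains exactly a $1/q$ fraction of the universe. So $q$ sets are pairwise disjoint if and only if they cover the universe. In that case their triples form a perfect matching, and block $x+1$ forces the triples with first coordinates $x$ and $x+1$ to have the same identifier. Conversely, a perfect matching of one instance gives $q$ such sets. Thus they exist exactly when one of the instances is a yes-instance. We may assume that every element lies in some set and that the number $n_0$ of sets exceeds $q$, since otherwise the question is easy to decide.

Create one location per set, at mutual distance $1$. Each element of the universe gives a class with one point at every location whose set contains the element. So $\omega=q(3+2\beta)$. If $k=q$ and $m_i=|P_i|-1$ for all $i$, then $\OPT=0$ exactly when $q$ sets cover the universe. If $k=n_0-q$ and $m_i=1$ for all $i$, then $\OPT=0$ exactly when $q$ sets are pairwise disjoint. In the first case $k+\omega=O(q\log t)$, and in the second $m+\omega=O(q\log t)$. An $\alpha$-approximate solution has cost zero exactly when $\OPT=0$, so Lemma~\ref{lem:or} applies to both parameters.
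\qed
\end{pf}

\end{document}
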